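# No Steepness Is Enough: Limits of Risk Minimization under Non-uniform Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training labels are often wrong with a probability that depends on the feature vector. Ghosh, Manwani and Sastry state that, for separable classes, the sigmoid, ramp and probit losses tolerate such non-uniform noise once their steepness $\beta$ is large enough. We show that this fails for every $\beta$, already for linear classifiers and Gaussian features, and we determine what holds instead. For features with a density, no continuous loss recovers more than a nowhere dense set of target hyperplanes. For rotation-invariant features we compute the worst-case error exactly. With Gaussian features, the probit loss and noise rates at most $\eta$, it is
$$\frac1\pi\arctan\frac{\eta}{\sqrt{(1-2\eta)(1+\beta^2)}},$$
and no monotone loss of the same steepness improves on this by more than a constant factor. When the noise rates may approach $1/2$, we construct a classifier with error arbitrarily close to $1/2$ that is a strict local minimizer for all Lipschitz monotone losses at once. This example has Tsybakov exponent $1/3$, the largest possible. Finally, we determine how much of the original claim a margin restores.

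## 1. Introduction

In many classification problems some training labels are incorrect, and the chance of an incorrect label varies over the feature space. One would like a learning method to be as accurate on such data as it would be on clean data. A method with this property is called noise tolerant.

For risk minimization, tolerance depends on the loss function. The 0–1 loss tolerates non-uniform noise when the clean classes are separable [2], but it is hard to minimize. It is therefore natural to look for a continuous loss with the same property.

Ghosh, Manwani and Sastry [1] proved that every loss satisfying the symmetry condition $\ell(z)+\ell(-z)=K$ tolerates uniform noise. They also proved tolerance to non-uniform noise when the minimum clean risk is zero, a condition that continuous losses seldom meet. Their Theorems 2, 4 and 6 aim to remove this condition for the sigmoid, ramp and probit losses. These theorems assert that, if the classes are separable and all noise rates are below $1/2$, then there is a finite $\beta_M$ such that the loss is tolerant for all $\beta\ge\beta_M$.

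In this paper we determine how far this approach can go. The proof in [1] chooses $\beta_M$ after fixing a competing classifier, and we show that no single choice serves all competitors. We then compute the accuracy that is lost and show that changing the loss cannot avoid it. The results of [1] on uniform and class-conditional noise, and its Theorem 1, are unaffected.

Section 2 reviews earlier work and lists our contributions. Section 3 fixes the setting. Section 4 gives the theorems, Section 5 evaluates the exact formula numerically, and Section 6 concludes.

## 2. Prior Work

Two lines of work are relevant. One studies which losses are robust, and the other studies algorithms for learning noisy halfspaces.

### 2.1. Noise Tolerant Loss Functions

Long and Servedio [3] showed that convex potentials can fail under uniform noise. Van Rooyen et al. [4] showed that a linear loss avoids this failure. The symmetry condition was extended to many classes in [5]. Menon et al. [6] proved that, under non-uniform noise, a symmetric loss has the same clean and noisy minimizers among *all* measurable functions. This does not settle the question for a restricted family.

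Awasthi et al. [7] showed that no continuous margin loss is consistent for the adversarially robust error of linear classifiers without assumptions on the distribution. We study ordinary error on classes that are separable before noise is added.

### 2.2. Learning Halfspaces under Non-uniform Noise

Noise with rates bounded by some $\eta<1/2$ is known as Massart noise. Awasthi et al. [8] showed that hinge loss minimization and the averaging algorithm are inconsistent under such noise, even for uniformly distributed features.

The results for non-convex losses are positive. They let the steepness grow with the required accuracy, as in Horowitz's smoothed maximum score estimator [9]. Diakonikolas et al. [10, Section 3.1] treat a family of distributions that includes the Gaussian. They prove that the ramp risk on the unit sphere has no stationary point at an angle in $(\theta,\pi-\theta)$ from the target when $\beta\ge C/(\sqrt{1-2\eta}\,\sin\theta)$.

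Li and Zhang [11, Lemma 4] extend this approach to Tsybakov noise with exponent $\nu>1/3$. For small $\theta$, they exclude such stationary points for the sigmoid loss with $\beta$ of order $\theta^{-2\nu/(3\nu-1)}$. Algorithms based on certificates handle every fixed $\nu>0$ in polynomial time [12].

Our contributions are as follows.

- We rule out exact tolerance for all continuous losses (Theorem 1).
- We refute the non-uniform noise assertions of [1, Theorems 2, 4, 6] and replace them by an exact formula (Theorem 4).
- We show that the steepness used in [10] is necessary, up to a constant, for every monotone loss when $\eta$ is bounded away from zero (Theorem 5).
- We show that the restriction $\nu>1/3$ in [11] cannot be relaxed by any choice of monotone loss (Theorem 6).
- Under a margin, we find the sharp threshold for the ramp loss and show that the other two losses have no distribution-free threshold (Theorem 7).

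To our knowledge, these lower bounds are new for non-convex losses. We borrow several devices. Noise supported on sectors is used in [8]. Our upper bound in Theorem 4 is an exact form of the gradient argument in [10]. The split of a loss into even and odd parts appears in [13]. Choosing noise to cancel moments is familiar from statistical query lower bounds such as [14].

## 3. Problem Statement

As in [1], there are two classes and all risks are population risks.

### 3.1. Risk Minimization

Let $x\in\mathbb R^d$, $d\ge2$, have distribution $P$, and let $\mathbb S$ be the unit sphere. The clean label is $y=\operatorname{sign}(w^*\cdot x)$ for a target $w^*\in\mathbb S$. The observed label $\hat y$ equals $-y$ with probability $\eta_x<1/2$, and equals $y$ otherwise. We write
$$\omega(x)=1-2\eta_x,\qquad \operatorname{err}(f)=P[yf(x)\le0].$$

For a loss $\ell$, put $e(z)=\frac12(\ell(z)+\ell(-z))$ and $\psi(z)=\frac12(\ell(-z)-\ell(z))$. The noisy risk is
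$$R(f)=E\,\ell(\hat yf(x))=E\,e(f(x))-G(f),\qquad G(f)=E[\omega(x)\,\psi(yf(x))].\tag{1}$$
The loss is symmetric exactly when $e$ is constant.

We call a loss *monotone* if it is Lipschitz, nonincreasing and nonconstant. Then $\psi$ is odd, Lipschitz, nondecreasing and not identically zero. We call a monotone loss *regular* if $\psi$ is concave on $[0,\infty)$. In that case $\psi(z)>0$ for all $z>0$.

The sigmoid, ramp and probit losses are symmetric and regular. Up to a positive factor, their functions $\psi$ are
$$\tanh(\beta z/2),\qquad \max\{-1,\min\{1,\beta z\}\},\qquad 2\Phi(\beta z)-1,$$
where $\Phi$ is the standard normal distribution function. The hinge and logistic losses are also regular.

The theorems of [1] allow an arbitrary family of classifiers. If the family is closed under positive scaling, then $\beta$ can be absorbed into the classifier and plays no role. We therefore fix the scale and minimize over $f(x)=w\cdot x$ with $w\in\mathbb S$, as in [10, 11]. Remark 2 covers norm balls, bias terms and penalties.

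### 3.2. Noise Tolerance

**Definition 1** ([1, 2]). Risk minimization is *noise tolerant* if the minimizers of the clean and noisy risks have the same error.

The difference between these two errors is proposed in [1] as a measure of the degree of tolerance. When the clean minimizer is $w^*$, its worst case is
$$\Delta(\eta)=\sup\{\operatorname{err}(w): w\text{ minimizes }R\text{ on }\mathbb S\text{ for some noise with }\eta_x\le\eta\}.$$
Throughout, $0<\eta<1/2$ and $\lambda=\eta/(1-\eta)$.

## 4. Limits on Noise Tolerance

We begin with an obstruction that uses only continuity. Here the loss may be any function $L(w,x,\hat y)$. It may include a regularizer and may be designed with knowledge of $P$ and $\eta$. Call a target *recovered* if it is the unique minimizer of $E\,L(w,x,\hat y)$ on $\mathbb S$ for every noise with $\eta_x\le\eta$.

**Theorem 1.** *Suppose $P$ gives probability zero to every hyperplane through the origin. Let $L$ be continuous in $w$, with $E\sup_{w,y}|L(w,x,y)|<\infty$. Then the recovered targets form a nowhere dense subset of $\mathbb S$.*

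**Proof.** As in (1), the risk equals $A(w)-E[\omega y\Psi_w(x)]$, where
$$A(w)=\tfrac12E[L(w,x,1)+L(w,x,-1)],\qquad \Psi_w(x)=\tfrac12[L(w,x,-1)-L(w,x,1)].$$
Let $\mathcal E$ be the set of targets that minimize their own risk, not necessarily uniquely, for every admissible noise. When targets converge, their labels converge almost surely. So $\mathcal E$ is closed by dominated convergence.

Suppose the recovered targets are dense in a small open cap $U$. Then $U\subset\mathcal E$. Take $w,w'\in U$ with label functions $y,y'$, and put $D=\Psi_w-\Psi_{w'}$. Optimality of both targets gives
$$E[\omega yD]\ \ge\ A(w)-A(w')\ \ge\ E[\omega'y'D]\tag{2}$$
for all functions $\omega,\omega'$ with values in $[1-2\eta,1]$.

On $V=\{y\ne y'\}$, choose $\omega=\omega'=1$. Elsewhere, choose $\omega-\omega'=-2\eta\operatorname{sign}(yD)$. Then (2) gives $\eta E[|D|1_{V^c}]\le E[|D|1_V]$, and hence
$$E|D|\le(1+1/\eta)\,E[|D|1_V].$$

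Divide the arc from $w$ to $w'$ into $n$ equal pieces, and apply this bound to the functions $D_i$ and sets $V_i$ of the pieces. Almost every $x$ changes label at most once along the arc, so the $V_i$ are disjoint up to null sets. Therefore
$$E|\Psi_w-\Psi_{w'}|\le\sum_iE|D_i|\le(1+1/\eta)\,E\max_i|D_i|.$$
The right side tends to zero by uniform continuity in $w$ and dominated convergence. Thus $\Psi_w=\Psi_{w'}$ almost surely, and (2) gives $A(w)=A(w')$. Every risk is then constant on $U$. No target in $U$ is recovered, which is a contradiction. ∎

**Remark 1.** If $P$ has a density that is positive near the origin, the 0–1 loss recovers every target [2]. So continuity is the essential hypothesis. Appending a constant feature extends Theorem 1 to classifiers with a bias when $P$ has a density.

The noise in this proof depends on the loss, while $\beta_M$ in [1] may depend on the noise. We next give one noise that defeats all $\beta$, and we measure the resulting error.

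### 4.1. Sigmoid, Ramp and Probit Losses

Call $P$ *spherical* if it is rotation invariant, $P[x=0]=0$ and $E\|x\|<\infty$. A unit vector at angle $\alpha$ from $w^*$ then has error $\alpha/\pi$. The first term of (1) is constant on $\mathbb S$, so minimizing $R$ means maximizing $G$, whether or not the loss is symmetric. Since $w\cdot x$ has a density, dominated convergence gives $\nabla G(w)=E[\omega y\psi'(w\cdot x)x]$ for every monotone loss.

Define
$$r=\sqrt{x_1^2+x_2^2},\qquad S(t)=E\,\psi(tr).$$
For standard Gaussian features we have $P[r>s]=e^{-s^2/2}$, so
$$S(t)=\int_0^\infty\psi'(z)\,e^{-z^2/(2t^2)}\,dz\qquad(t>0).\tag{3}$$

**Lemma 2.** *Let $P$ be spherical and the loss monotone. Write $w^*=w\cos\alpha+u\sin\alpha$ with $w,u$ orthonormal and $\alpha\in[0,\pi]$. Put $z=w\cdot x$ and $v=u\cdot x$. Then*
$$E[\psi'(z)|v|]=\tfrac2\pi S(1),\qquad E[\psi'(z)yv]=\tfrac2\pi S(\sin\alpha),\tag{4}$$
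$$E\,\psi(yz)=\frac2\pi\int_\alpha^{\pi/2}S(\sin\phi)\,d\phi.\tag{5}$$

**Proof.** The pair $(z,v)$ is distributed as $r(\cos\phi,\sin\phi)$, with $\phi$ uniform and independent of $r$. Both integrands in (4) are even in $x$, so we may average over a half circle. For almost every $\phi$,
$$E[\psi'(r\cos\phi)\,r\sin\phi]=-\frac{d}{d\phi}S(\cos\phi).$$
Averaging over $(0,\pi)$ gives the first identity. Averaging over $(\alpha-\pi/2,\alpha+\pi/2)$, where $y=1$, gives the second. The left side of (5) vanishes at $\alpha=\pi/2$, and its derivative in $\alpha$ is $-E[\psi'(z)yv]$. This proves (5). ∎

Now take $w^*=e_1$. Put $\phi(x)=\arctan(x_2/x_1)$ and $w_a=e_1\cos a+e_2\sin a$. For $0\le\theta<\pi/2$, define the noise $N_\theta$ by
$$\eta_x=\eta\ \text{ if }\phi(x)<\theta,\qquad \eta_x=0\ \text{ otherwise.}$$
In particular, $N_0$ corrupts only the two quadrants where $x_1x_2<0$.

Consider $f(x)=w\cdot x+b$ with $\|w\|\le1$. Write $(w_1,w_2)=\rho(\cos a,\sin a)$ and $c=b+\sum_{i\ge3}w_ix_i$. Then $yf(x)=\rho r\cos(\phi-a)+yc$. The variables $\phi$, $y$ and $(r,c)$ are independent. Under $N_\theta$ we therefore have
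$$G(f)=\frac1\pi\int_{-\pi/2}^{\pi/2}\omega(\phi)\,T(\cos(\phi-a))\,d\phi,\qquad T(t)=\tfrac12E[\psi(\rho rt+c)+\psi(\rho rt-c)].\tag{6}$$
The function $T$ is odd, continuous and nondecreasing. It equals $S$ when $f(x)=w_a\cdot x$. Shifting the integration variable by $a$ and differentiating the limits gives
$$\frac{\partial G}{\partial a}=\frac{2(1-\eta)}{\pi}\big[\lambda\,T(\cos(\theta-a))-T(\sin a)\big].\tag{7}$$

**Lemma 3.** *Let $P$ be spherical, the loss regular and the noise $N_\theta$ or zero. For every $f$ as above, there is $a\in[0,\pi/2]$ with $G(f)\le G(w_a)$ and $\operatorname{err}(f)\ge a/\pi$.*

**Proof.** We make three changes in (6), none of which decreases it.

First, replace $\cos a$ by $|\cos a|$, keeping $\sin a$. This does not decrease $\cos(\phi-a)$, because $\cos\phi>0$. Now $|a|\le\pi/2$.

Second, replace $a$ by $|a|$. If $a<0$, the integral changes by
$$\int_0^{\pi/2}[\omega(\phi)-\omega(-\phi)]\,[T(\cos(\phi-|a|))-T(\cos(\phi+|a|))]\,d\phi.$$
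This is nonnegative because $\omega$ and $T$ are nondecreasing.

Third, replace $T$ by $S$. For $z\ge0$ we have $\psi(z+c)+\psi(z-c)\le2\psi(z)$. If $|c|\le z$, this is concavity. Otherwise the left side is $\psi(|c|+z)-\psi(|c|-z)\le\psi(2z)\le2\psi(z)$. Hence the odd function $S-T$ is nonnegative on $[0,1]$.

It follows that $(S-T)(\cos(\phi-a))$ can be negative only for $\phi<a-\pi/2$. Reflection about $a-\pi/2$ maps these angles into $(a-\pi/2,\pi/2)$. It reverses the sign of this quantity and does not decrease $\omega$. So the total change is nonnegative, and $G(f)\le G(w_a)$.

The final angle $a$ depends only on $f$. The three steps do not use continuity, so they also apply with $\omega=1$ and $\psi=\operatorname{sign}$. This gives $E\operatorname{sign}(yf(x))\le1-2a/\pi$, and hence $\operatorname{err}(f)\ge a/\pi$. ∎

**Theorem 4.** *Let $P$ be spherical and the loss regular. Then $w^*$ is the unique minimizer of the clean risk, and the following hold.*

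1. *Under $N_0$, every minimizer of the noisy risk has positive error.*
2. *We have $\Delta(\eta)=\theta/\pi$, where $\theta\in(0,\pi/2)$ is the unique solution of*
$$S(\sin\theta)=\frac{\eta}{1-\eta}\,S(1).\tag{8}$$
*Under $N_\theta$, every minimizer has exactly this error.*

**Proof.** The claim about the clean risk follows from (5), since $S>0$ on $(0,1]$. By Lemma 3, every minimizer under a noise $N_\theta$ has error at least $a/\pi$ for some maximizer $a$ of $G(w_a)$ on $[0,\pi/2]$. Under $N_0$, the derivative (7) is positive at $a=0$. This proves part 1.

For part 2, let $h(s)=S(\sin s)$. On $[0,\pi/2]$ this function is continuous, concave and nondecreasing, with $h(0)=0$. It increases strictly until it reaches its maximum, so (8) has a unique solution.

*Upper bound.* Fix any noise with $\eta_x\le\eta$, and let $w$ maximize $G$ at angle $\alpha>0$ from $w^*$. Suppose $\alpha>\pi/2$. Reversing the component of $w$ along $w^*$ then decreases no margin $y\,w\cdot x$, and it corrects a set of positive probability. This strictly increases $G$. Hence $\alpha\le\pi/2$.

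The derivative of $G$ along the vector $u$ of Lemma 2 vanishes. Since $|\omega-(1-\eta)|\le\eta$, the identities (4) give
$$0=E[\omega\psi'(z)yv]\ge\tfrac2\pi\big[(1-\eta)S(\sin\alpha)-\eta S(1)\big].$$
Thus $\alpha\le\theta$.

*Lower bound.* Use $N_\theta$, and let $a=\theta-\delta$ with $0<\delta\le\theta$. By concavity,
$$h(\theta)-h(a)\ge h(\pi/2)-h(\pi/2-\delta)\ge0.$$
The left side is positive, so it strictly exceeds $\lambda[h(\pi/2)-h(\pi/2-\delta)]$. Since $h(\theta)=\lambda h(\pi/2)$, we obtain $S(\sin a)<\lambda S(\cos\delta)$. By (7), $G(w_a)$ increases strictly on $[0,\theta]$. Every minimizer therefore has error at least $\theta/\pi$. ∎

The noise $N_0$ does not depend on the loss, and its rate may be arbitrarily small. Part 1 therefore refutes the non-uniform noise assertions of [1, Theorems 2, 4, 6].

For the probit loss and Gaussian features, (3) gives $S(t)=\beta t/\sqrt{1+\beta^2t^2}$. Solving (8) yields
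$$\Delta(\eta)=\frac1\pi\arctan\frac{\eta}{\sqrt{(1-2\eta)(1+\beta^2)}}\tag{9}$$
in every dimension $d\ge2$. For the logistic loss, $\psi$ is linear, so $\Delta(\eta)=\frac1\pi\arcsin\frac\eta{1-\eta}$ for every spherical $P$.

**Remark 2.** For symmetric losses, the first term of (1) is constant over all classifiers. Lemma 3 then shows that both lower bounds hold over the family $\{w\cdot x+b:\|w\|\le1,\ b\in\mathbb R\}$, in which $w^*$ is still a clean minimizer. Part 1 also holds for the penalized objective $\frac12\|w\|^2+C\,R(f)$, whose empirical form is used in [1]. Indeed, a minimizer of this objective minimizes $R$ among classifiers of no larger norm, and that norm can be absorbed into $\beta$.

### 4.2. Arbitrary Monotone Losses

One might hope to improve on (9) with a loss of a different shape. For a monotone loss with $\psi(1)>0$, define its *steepness* by
$$\sigma=\operatorname{Lip}(\psi)/\psi(1).$$
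This quantity is unchanged when the loss is multiplied by a positive constant. The three losses of [1] have $\sigma\le1.2\max\{1,\beta\}$.

**Theorem 5.** *Let $x$ be standard Gaussian and let the noise be $N_0$. For every monotone loss of steepness $\sigma$, every minimizer $w$ of the noisy risk satisfies*
$$\operatorname{err}(w)\ge\frac1{200}\min\Big\{1,\ \frac{\eta}{\sigma\sqrt{1-2\eta}}\Big\}.$$

**Proof.** We may assume that the angle $\alpha$ between $w$ and $w^*$ is at most $\pi/6$. In the notation of (6), $\cos\alpha=\rho\cos a$. So $\rho\ge\sqrt3/2$ and $|a|\le\alpha$. The variable $c$ is centered Gaussian, independent of $r$, with variance at most $1/4$.

Put $\tilde\psi(z)=E\,\psi(\rho z+c)$. Then $0\le\tilde\psi'\le\sigma\psi(1)$, and $T(t)=E\,\tilde\psi(tr)$ is given by (3) with $\tilde\psi$ in place of $\psi$.

The sum $\psi(2\rho+c)+\psi(2\rho-c)$ is always nonnegative. It is at least $2\psi(1)$ when $|c|\le\sqrt3-1$, an event of probability above $1/2$. Hence $\tilde\psi(2)\ge\psi(1)/2$, and
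$$T(\cos a)\ge\tilde\psi(2)\,P[r\ge4/\sqrt3]\ge\tfrac12e^{-8/3}\psi(1)\ge\psi(1)/30.$$

Varying $a$ keeps $w$ on $\mathbb S$. So (7) gives $T(\sin a)=\lambda T(\cos a)$, and in particular $a>0$. The function
$$p(z)=\tilde\psi'(z)\,e^{-z^2/(2\cos^2a)}/T(\cos a)$$
is a probability density on $(0,\infty)$, bounded by $M=30\sigma$. Put $k=\sin^{-2}a-\cos^{-2}a$. Since $a\le\pi/6$, we have $k\ge2/(3a^2)$.

Among densities bounded by $M$, the uniform density on $[0,1/M]$ maximizes the mean of a decreasing function. Using also $e^{-3t/2}\le(1+t)^{-3/2}$, we get
$$\lambda=\int_0^\infty p(z)e^{-kz^2/2}dz\le\int_0^1\Big(1+\frac{ks^2}{3M^2}\Big)^{-3/2}ds=\Big(1+\frac k{3M^2}\Big)^{-1/2}.$$
Thus $k\le3M^2(1-2\eta)/\eta^2$. Therefore
$$\operatorname{err}(w)\ge\frac a\pi\ge\frac{\sqrt2}{90\pi}\cdot\frac\eta{\sigma\sqrt{1-2\eta}},$$
and the constant exceeds $1/200$. ∎

**Remark 3.** The probit loss realizes every steepness $\sigma>1$. By (9), its worst-case error is at most $\frac12\min\{1,\eta/(\sigma\sqrt{1-2\eta})\}$. So Theorem 5 is tight up to an absolute constant, jointly in $\eta$, $\sigma$ and $d$. For small $\epsilon$, error $\epsilon$ requires steepness of order $\eta/(\epsilon\sqrt{1-2\eta})$.

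### 4.3. Noise Rates Approaching One Half

The theorems of [1] assume only that $\eta_x<1/2$. A standard way to quantify this is the Tsybakov condition with exponent $\nu\in(0,1)$:
$$P[\omega(x)\le t]\le A\,t^{\nu/(1-\nu)}\qquad\text{for all }t>0.$$
Under bounded noise, increasing $\beta$ at least drives the error of descent methods to zero [10]. We now show that even this fails at $\nu=1/3$.

**Theorem 6.** *Let $x$ be standard Gaussian. Let $\bar w\in\mathbb S$ make any angle $\theta\in(0,\pi/2)$ with $w^*$, and put $z=\bar w\cdot x$. There is a noise function with $\eta_x<1/2$, satisfying the Tsybakov condition with $\nu=1/3$ and $A=3\max\{1,\tan\theta\}$, for which the following hold.*

1. *$E[x\mid z,\hat y]=z\bar w$.*
2. *For every monotone loss, $\bar w$ is a strict local minimizer of $R$ on $\mathbb S$, with positive definite Hessian.*
3. *For every monotone loss there is $\epsilon\in(0,1)$, independent of $d$, with the following property. For $d\ge3$, gradient flow of $R$ on $\mathbb S$ from a uniformly random point converges to $\bar w$ with probability at least $1-(1-\epsilon^2)^{(d-2)/2}$.*

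**Proof.** Write $w^*=\bar w\cos\theta+u\sin\theta$ with $u\perp\bar w$, and put $v=u\cdot x$. Define
$$\eta_x=\tfrac14\Big(1+\operatorname{sign}(yv)\,e^{-z^2\cot^2\theta/2}\Big),$$
except that $\eta_x=0$ on the null set $z=0$. Then, almost surely,
$$E[\hat y\mid x]=\omega y=\tfrac12\Big(y-\operatorname{sign}(v)\,e^{-z^2\cot^2\theta/2}\Big).\tag{10}$$

We have $\omega\ge\frac18\min\{1,z^2\cot^2\theta\}$. For $t<1/8$, this gives $P[\omega\le t]\le\sqrt{8t}\tan\theta$. For $t\ge1/8$, we have $3\sqrt t\ge1$. So the Tsybakov condition holds.

*Part 1.* Since $y=\operatorname{sign}(v+z\cot\theta)$,
$$E[yv\mid z]=\sqrt{2/\pi}\;e^{-z^2\cot^2\theta/2}.$$
Also $E|v|=\sqrt{2/\pi}$, so (10) gives $E[\hat yv\mid z]=0$. Together with $E[v\mid z]=0$, this gives $E[v\mid z,\hat y]=0$. The components of $x$ orthogonal to $\bar w$ and $u$ are centered and independent of $(z,\hat y)$.

*Part 2.* For $w\in\mathbb S$, put
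$$m=w\cdot\bar w,\qquad p=w\cdot u,\qquad q^2=1-m^2-p^2,\qquad s=\sqrt{1-m^2\cos^2\theta}.$$
The angle $\alpha$ between $w$ and $w^*$ satisfies $\cos\alpha=m\cos\theta+p\sin\theta$.

Multiplying the density of $z$ by $e^{-z^2\cot^2\theta/2}$ gives $\sin\theta$ times the centered Gaussian density of variance $\sin^2\theta$. Under that Gaussian law, $w\cdot x$ has standard deviation $s$ and correlation $p/s$ with $v$. Apply (5) to each term of (10), using $\psi(s\,\cdot)$ for the second. This gives
$$\pi G(w)=\int_\alpha^{\pi/2}S(\sin\phi)\,d\phi-\sin\theta\int_{\arccos(p/s)}^{\pi/2}S(s\sin\phi)\,d\phi.\tag{11}$$

By (3), $S$ is smooth on $(0,\infty)$, with $S>0$ and $S'>0$. Hence $G$ is smooth near $\{w\in\mathbb S:p=0\}$. With $\delta=\|w-\bar w\|$, we have
$$\alpha=\theta-p+\tfrac12q^2\cot\theta+O(\delta^3),\qquad s=\sin\theta+O(\delta^2).$$
The first term of (11) therefore differs from its value at $\bar w$ by
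$$S(\sin\theta)\big(p-\tfrac12q^2\cot\theta\big)-\tfrac12S'(\sin\theta)\,p^2\cos\theta+O(\delta^3).$$
The subtracted term equals $S(\sin\theta)\,p+O(\delta^3)$. The linear terms cancel, leaving
$$R(w)-R(\bar w)=\frac{\cos\theta}{2\pi}\Big[S'(\sin\theta)\,p^2+\frac{S(\sin\theta)}{\sin\theta}\,q^2\Big]+O(\delta^3).$$
Both coefficients are positive for every monotone loss.

*Part 3.* Formula (11) depends only on $(m,p)$ and does not involve $d$. The flow stays in the span of $\bar w$, $u$ and its starting point. It is therefore enough to analyze it for $d=3$.

On the circle $p=0$ we have $\sin\alpha=s$. Differentiating (11) there gives
$$\frac{\partial G}{\partial p}=0,\qquad \frac{\partial G}{\partial m}=\frac{S(s)\cos\theta}{\pi s}>0.$$
So the flow from either point with $m=p=0$ follows this circle and converges to $\bar w$. By part 2, $\bar w$ attracts a neighborhood of itself. By continuous dependence on the starting point, it also attracts all points with $m^2+p^2<\epsilon^2$, for some $\epsilon>0$.

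For uniform $w\in\mathbb S$, the variable $m^2+p^2$ has the distribution $\operatorname{Beta}(1,(d-2)/2)$. This gives the stated probability. ∎

**Remark 4.** The exponent $1/3$ is optimal. For $\nu>1/3$, the result of Li and Zhang quoted in Section 2.2 shows that $\bar w$ is not even stationary for a suitably steep sigmoid loss. The example is also learnable in polynomial time [12], so the obstruction is specific to descent on a loss.

**Remark 5.** Part 1 covers methods that change the loss as they run. At any $(w,b)$ with $w$ parallel to $\bar w$, the gradient in $w$ of a Lipschitz margin risk has the form $E[g(z,\hat y)x]$. This vector is again parallel to $\bar w$. Population gradient descent from $w=0$ therefore stays on that line under every schedule of losses and step sizes.

The same is true of the population version of the difference-of-convex algorithm in [1]. Its SVM initialization, and inductively each later step, minimizes $\frac12\|w\|^2+E\,Q(w\cdot x+b,z,\hat y)$ with $Q$ convex in its first argument. By part 1 and Jensen's inequality, projecting $w$ onto the line strictly improves this objective unless $w$ is already on it.

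Every classifier depending only on $z$ has error at least $\theta/\pi$, because $P[y=1\mid z]=\Phi(z\cot\theta)$ makes $\operatorname{sign}(z)$ the best such classifier.

### 4.4. Classes Separated by a Margin

The preceding examples have probability mass arbitrarily close to the class boundary. Say that the data have *margin* $\gamma$ if $\|x\|\le1$ and $y\,w^*\cdot x\ge\gamma$ almost surely. This assumption restores part of the claim in [1], and it separates the ramp loss from the other two.

**Theorem 7.** *Let $0<\gamma<1/\sqrt2$ and $\beta_\gamma=\sqrt{1-\gamma^2}/\gamma$.*

1. *For the ramp loss with $\beta>\beta_\gamma$, every minimizer has zero error, for all data with margin $\gamma$ and all noise with $\eta_x<1/2$.*
2. *Take the ramp loss with $\beta<\beta_\gamma$, or the sigmoid or probit loss with any $\beta$. For every $\eta$, there are a two-point distribution in the plane with margin $\gamma$ and a noise with $\eta_x\le\eta$ such that all clean minimizers have zero error and all noisy minimizers have positive error.*
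3. *Fix $\eta$ and a distribution with margin $\gamma$. Then the sigmoid and probit losses have $\Delta(\eta)=0$ for all sufficiently large $\beta$.*

The proof is in Appendix A.

## 5. Numerical Illustration

Table 1 evaluates (9). Each entry is attained by the global minimizer of the population risk under a noise $N_\theta$. The errors are therefore not caused by limited data or imperfect optimization.

*Table 1. Worst-case error (%) for the probit loss, unit weight vectors and Gaussian features. The clean minimizer has zero error in every case.*

| | $\eta=0.1$ | $\eta=0.3$ | $\eta=0.4$ | $\eta=0.49$ |
|---|---|---|---|---|
| $\beta=1$ | 2.5 | 10.3 | 18.0 | 37.7 |
| $\beta=4$ | 0.9 | 3.6 | 6.8 | 22.2 |
| $\beta=12$ | 0.3 | 1.3 | 2.4 | 8.9 |

## 6. Conclusions and Future Work

For linear classifiers, the exact tolerance of the 0–1 loss to non-uniform noise does not extend to continuous losses. With Gaussian features and bounded noise, the best monotone loss of steepness $\sigma$ has worst-case error of order $\min\{1,\eta/(\sigma\sqrt{1-2\eta})\}$. At Tsybakov exponent $1/3$, one wrong classifier can be a local minimizer for all monotone losses. A margin restores exact tolerance under bounded noise, but among the three losses of [1] only the ramp loss has a threshold that depends on the margin alone.

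Formula (8) is exact for hyperplanes through the origin, and for symmetric losses it is a lower bound when a bias is allowed. The exact value with a bias remains open. It would also be useful to know whether the factor $(1-2\eta)^{-1/2}$ becomes larger for polynomial and kernel classifiers.

## Appendix A. Proof of Theorem 7

Put $\xi=yx$, $w^*=e_1$ and $\phi_0=\arcsin\gamma$, so that $\beta_\gamma=\cos\phi_0/\gamma$. The three losses are symmetric. Minimizing $R$ is thus the same as maximizing $E[\omega\psi(w\cdot\xi)]$, or minimizing $E[\omega\ell(w\cdot\xi)]$.

*Part 1.* Choose $\phi\in(0,\phi_0)$ with $\beta\gamma\ge\cos\phi$. Given $w$, we find a unit vector $w'$ with all margins positive and with pointwise no larger loss. Such a $w'$ has strictly smaller risk whenever $\operatorname{err}(w)>0$.

Replacing $w_1$ by $|w_1|$ decreases no margin. After this change and a rotation about $e_1$, we may assume $w=w_\alpha$ with $0\le\alpha\le\pi/2$. Let $a=\min\{\alpha,\phi\}$ and $w'=w_a$. Then
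$$w'\cdot\xi\ge\gamma\cos a-\sqrt{1-\gamma^2}\sin a=\sin(\phi_0-a)>0.$$
Suppose $w'\cdot\xi<w\cdot\xi$. Then $\alpha>\phi$ and $\xi_2>\xi_1\tan\frac{\alpha+\phi}2\ge\xi_1\tan\phi$. Hence $w'\cdot\xi\ge\xi_1/\cos\phi\ge1/\beta$, so the ramp loss of $w'$ is zero at $\xi$.

*Part 2.* For $\phi\ge\phi_0$ close to $\phi_0$, define
$$\xi^{(1)}=\frac\gamma{\cos\phi}\,w_\phi,\qquad \xi^{(2)}=\big(\gamma,-\sqrt{1-\gamma^2}\big),\qquad J_q(w)=\psi(w\cdot\xi^{(1)})+q\,\psi(w\cdot\xi^{(2)}).$$
At $\phi=\phi_0$ the two points are orthogonal, and every maximizer of $J_1$ has both margins positive. To see this, note that a vector with a nonpositive margin on one point does no better than the unit vector along the other point. Rotating that unit vector slightly toward the first point gives a first-order gain and only a second-order loss.

By compactness, this property persists for $\phi$ slightly above $\phi_0$. Fix such a $\phi$ with $\|\xi^{(1)}\|<1$ and, for the ramp loss, $\beta\|\xi^{(1)}\|<1$. Then $w_\phi$ is the unique maximizer of $J_0$, and $w_\phi\cdot\xi^{(2)}<0$. So for small $q>0$, all maximizers of $J_q$ misclassify $\xi^{(2)}$.

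Let $w$ and $w'$ maximize $J_q$ and $J_{q'}$, where $q<q'$. Their two optimality inequalities imply
$$\psi(w\cdot\xi^{(2)})\le\psi(w'\cdot\xi^{(2)}),\qquad \psi(w\cdot\xi^{(1)})\ge\psi(w'\cdot\xi^{(1)}).$$
Hence all maximizers classify $\xi^{(1)}$ correctly when $q\le1$. Let $q^*\in(0,1]$ be the supremum of those $q\le1$ for which some maximizer misclassifies $\xi^{(2)}$. All maximizers misclassify it when $q<q^*$. None does when $q^*<q\le1$ or $q=1$.

Take $q=\min\{1,q^*/(1-\eta)\}$. Give the positive example $\xi^{(1)}$ and the negative example $-\xi^{(2)}$ probabilities in the ratio $1:q$. Corrupt only the negative example, at rate $\eta$. The clean minimizers maximize $J_q$ and have zero error. The noisy minimizers maximize $J_{(1-2\eta)q}$ and have positive error, since $(1-2\eta)q<q^*$.

*Part 3.* Comparing a minimizer $w$ with $w^*$, as in [1], gives $(1-2\eta)E\,\ell(w\cdot\xi)\le\ell(\gamma)$. Therefore
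$$P[w\cdot\xi\le\gamma/2]\le\frac{\ell(\gamma)}{(1-2\eta)\,\ell(\gamma/2)}.$$
For both losses, the right side tends to zero as $\beta\to\infty$.

The support of $\xi$ is compact. So there is $\mu>0$ such that every ball of radius $\gamma/2$ centered in the support has probability at least $\mu$. If $w$ misclassifies a support point, the ball around that point lies in $\{w\cdot\xi\le\gamma/2\}$. This is impossible for large $\beta$. ∎
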